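\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb}
\def\mR{\mathbb{R}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\rT{\mathrm{T}}
\def\fS{\mathfrak{S}}
\def\fG{\mathfrak{G}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cV{\mathcal{V}}
\def\sI{\mathsf{I}}
\def\wh{\widehat}

\begin{document}
\begin{frontmatter}

\title{Filtering and Kaplan--Yorke Law for Optimal Long-Horizon Time Discretisation of Stationary, Projectively Hypoelliptic SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies what $N$ values of the driving Wiener process reveal about the terminal state of a nonlinear, possibly chaotic, stochastic differential equation (SDE) whose horizon is of order $\ln N$ or longer. The SDE is multivariable and has either smooth coefficients with bounded dispersion and derivatives, or additive noise and an energy-preserving quadratic nonlinearity. Its initial state is observed and has an ergodic invariant law with finite moments, and its tangent direction satisfies H\"ormander's condition. The noise is either commutative, or noncommutative on the support of that law. For horizons much longer than $\ln N$, the top Lyapunov exponent must be nonzero. For every continuous logarithmic grid profile, we find the exact exponents of the posterior entropy and of the smallest ensemble and confidence region which capture the solution. They are those of an optimally restarted Kalman filter built from the Lyapunov exponents, and adaptive sampling of the same intensity cannot improve them. We then solve the grid optimisation problem at the level of exponents. The optimal uncertainty grows at the sum of the positive Lyapunov exponents and saturates at a level set by the Kaplan--Yorke dimension. For chaotic systems of noninteger dimension, all optimal profiles are found on both sides of the saturation time. The results apply to the stochastic Lorenz-96 model.
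\end{abstract}

\begin{keyword}
stochastic differential equation, strong approximation, nonlinear filtering, Brownian bridge, adaptive sampling, Lyapunov exponents, Kaplan--Yorke dimension, grid optimisation.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Pathwise simulation of a randomly forced system uses finitely many values of the Wiener process which drives its stochastic differential equation (SDE). These data determine a posterior distribution of the terminal state $X_T\in\mR^n$, so that an integrator can be regarded as a filter, and its grid as an observation control. For a fixed horizon $T$, this subject is well developed. The best order of convergence is, in general, $r=1$ for commutative noise and $r=1/2$ otherwise [\cite{CC,KP}], and asymptotically efficient schemes are available [\cite{N}]. Optimal deterministic and adaptive grids are known for scalar equations [\cite{CH,MG}]. For multivariable linear SDEs, \cite{V} implemented the integrator as a Kalman filter, computed its error as a functional of the grid profile, and obtained a $1/3$ power law for the optimal grid density. In the Ornstein--Uhlenbeck example of that work, the advantage over uniform grids grows without bound with $T$. The nonlinear case was left open there.

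Long horizons, where the grid matters most, are also where the nonlinear problem departs from the linear one. Standard time-uniform strong error bounds rely on contractivity [\cite{FG}]. In a chaotic system, the unobserved part of the noise is amplified to order one in a time of order $\ln N$, where $N$ is the number of observations. The posterior is then stretched and folded, and its mean and covariance no longer describe it. It is natural to ask how much the data still say about $X_T$, and where they should be collected.

We answer both questions at the level of exponents of $N$. The assumptions, given in Section~\ref{sys}, are regularity of the coefficients, an observed stationary ergodic initial state, H\"ormander's condition for the tangent direction, and a condition which fixes $r$. If $T/\ln N\to+\infty$, we also need $\lambda_1\ne0$, where $\lambda_1\geq\ldots\geq\lambda_n$ are the Lyapunov exponents. One consequence is as follows. Let $V^*$ be the least volume of a region which contains $X_T$ with a prescribed probability in $(0,1)$ and is computed from $N$ adaptively chosen values of the noise. If $T/\ln N$ has a limit in $(0,+\infty]$, then
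\begin{equation}
\label{intro}
\ln V^*=-nr\ln N+\min(\Lambda_+T,\ rD\ln N)+o(\ln N),
\end{equation}
where $\Lambda_+$ is the sum of the positive exponents and $D$ is the dimension of \cite{KY}. No point estimate has a positive order of accuracy once $\lambda_1T\geq r\ln N$. Nevertheless, a volume $N^{-r(n-D)+o(1)}$ remains achievable at arbitrarily long horizons.

A linear loss of information, followed by saturation, has long been the heuristic picture of a chaotic system with an imprecise initial condition [\cite{Fa,LB}]. The closest rigorous results are those of \cite{LYa,LYb}. For suitably nondegenerate random diffeomorphisms of a compact manifold, they identify $\Lambda_+$ and $D$ with the entropy and dimension of the law of the state given the \emph{entire} past of the noise. The present problem involves finite data, a finite horizon, a variable grid and adaptive sampling. We borrow the covering of ellipsoids from [\cite{DO,L}], and the use of singular value functions in energy estimates from [\cite{F,JPS}].

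Section~\ref{bridge} shows that the unobserved Brownian bridges spread the state in all directions, whichever times are sampled. Section~\ref{prof} associates a family of restarted Kalman filters with a grid profile. Sections~\ref{low} and \ref{asy} prove that the best of these filters gives the exact exponents of the nonlinear posterior. The profile is optimised in Section~\ref{opt}, which yields (\ref{intro}) and an abrupt change in the shape of the sparsest optimal grid. Section~\ref{ex} treats the Lorenz-96 model, and Section~\ref{conc} concludes.

\section{Nonlinear stochastic systems and Lyapunov exponents}
\label{sys}

Consider an Ito SDE in $\mR^n$, $n\geq2$,
\begin{equation}
\label{SDE}
\rd X_t=f(X_t)\rd t+g(X_t)\rd W_t,
\end{equation}
with a standard Wiener process $W$ in $\mR^m$, independent of $X_0$. Let $g_1,\ldots,g_m$ be the columns of $g$, and $g_0:=f-\frac12\sum_{j=1}^m g_j'g_j$. A prime denotes the Jacobian matrix, and $[b,c]:=c'b-b'c$. We write $x_+:=\max(x,0)$, and $B(x,\delta)$ for a closed ball. The following is assumed throughout.

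\begin{itemize}
\item[(A1)] Either (i) $f$ and $g$ are smooth, and $g$ and all derivatives of $f$, $g$ of positive order are bounded; or (ii) $g$ is constant, and $f$ is a polynomial of degree at most two whose quadratic part $f_2$ satisfies $x^\rT f_2(x)=0$.

\item[(A2)] The law $\pi$ of $X_0$ is invariant and ergodic, and has finite moments of all orders.

\item[(A3)] For $j=0,\ldots,m$, define vector fields on $\mR^n\times S^{n-1}$ by
$$\widetilde g_j(x,w):=(g_j(x),(I_n-ww^\rT)g_j'(x)w).$$
Then $\widetilde g_1,\ldots,\widetilde g_m$ and their iterated brackets with $\widetilde g_0,\ldots,\widetilde g_m$ span every tangent space.

\item[(A4)] Either all $[g_j,g_k]$, $1\leq j,k\leq m$, vanish identically, in which case $r:=1$, or one of them is nonzero at a point of the support of $\pi$, in which case $r:=1/2$.
\end{itemize}

Condition (A3) is standard in the theory of Lyapunov exponents [\cite{BBP}]. It implies that $\pi$ has a smooth density, so that (A4) is automatic if $g$ is analytic or $\pi$ has full support. It also implies that the state, paired with the direction of a tangent vector, has a transition density which is jointly smooth in the initial and final points [\cite{IK}].

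Under (A1), the SDE generates a flow of smooth diffeomorphisms $\Phi_{s,t}$. For (i), see [\cite{K}]. In case (ii), $y:=X-gW$ solves an ODE with $|y^\rT\dot y|\leq C(W_t)(1+|y|^2)$, which excludes blow-up in both directions of time. Put $J_t:=\Phi_{0,t}'(X_0)$, $d(x,y):=\min(|x-y|,1)$ and
\begin{equation}
\label{kappa}
\kappa_\tau:=\sup_{t\leq\tau}\ \sup_{y\ne X_0}\Big|\ln\frac{d(\Phi_{0,t}(y),X_t)}{d(y,X_0)}\Big|.
\end{equation}
Then $\bE\kappa_1<+\infty$. Indeed, in case (i), $\re^{\kappa_1}$ is at most the supremum of $\|\Phi_{0,t}'(y)^{\pm1}\|$ over $t\leq1$ and $y\in B(X_0,1)$. This supremum is integrable by the moment bounds for derivatives of the flow and Sobolev's inequality. In case (ii), the logarithm in (\ref{kappa}) changes at a rate of at most $C(1+|X_t|)$. Since $\kappa$ is subadditive under time shifts, the variables $\kappa_\tau/\tau$, $\tau\geq1$, are uniformly integrable.

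The singular values $\sigma_1\geq\ldots\geq\sigma_n$ satisfy $|\ln\sigma_i(J_t)|\leq\kappa_t$. By the subadditive ergodic theorem [\cite{A}],
\begin{equation}
\label{lyap}
t^{-1}\ln\sigma_i(J_t)\to\lambda_i\quad{\rm in}\ L^1,\quad{\rm as}\ t\to+\infty,
\end{equation}
with nonrandom $\lambda_i$. Let $\Lambda$ be the concave function on $[0,n]$ which interpolates the values $\Lambda(i):=\lambda_1+\ldots+\lambda_i$ linearly, with $\Lambda(0)=0$. Then
$$
\Lambda_+:=\sum_{i=1}^n(\lambda_i)_+,\qquad D:=\max\{s\in[0,n]:\Lambda(s)\geq0\}.
$$

\section{Sampling strategies and unobserved Brownian bridges}
\label{bridge}

A \emph{strategy} evaluates $W$ at finitely many times in $[0,T]$. Each time, and the decision to stop, is a Borel function of $X_0$, an independent random seed and the values already seen. The times may come in any order, so that step rejection and a posteriori refinement are allowed. A deterministic grid is a particular strategy. Let $\fS$ be the $\sigma$-algebra generated by $X_0$, the seed and the observations.

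Denote by $[x]_\delta$ the cube $\delta(k+[0,1)^n)$, $k\in\mathbb Z^n$, which contains $x$. For $\delta>0$ and $\alpha\in(0,1)$, we measure the uncertainty of $X_T$ by
\begin{itemize}
\item the conditional Shannon entropy $H_\delta:=H([X_T]_\delta\mid\fS)$;
\item the least number $K_{\delta,\alpha}$ of $\fS$-measurable points such that, with probability at least $\alpha$, one of them lies in $B(X_T,\delta)$;
\item the infimum $V_\alpha$ of those $v$ for which an $\fS$-measurable region of volume at most $v$ contains $X_T$ with probability at least $\alpha$.
\end{itemize}
Here, a region is a jointly measurable random Borel set. Conventional integrators are ensembles of size one. We need their fixed-horizon accuracy in the following form.

\begin{lem}
\label{scheme}
Fix $\tau>0$. For each grid of mesh $h$ on $[0,t]$, $t\leq\tau$, there is a Borel function $\Psi(x)$ of $x\in\mR^n$ and the increments of $W$ such that, for all $\gamma,R>0$,
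\begin{gather}
\label{sch1}
h^{\gamma-r}\sup_{|x|\leq R}|\Psi(x)-\Phi_{0,t}(x)|\to0\quad\text{in probability},\\
\label{sch2}
\bE\ln(1+h^{\gamma-r}|\Psi(X_0)-X_t|)\to0,
\end{gather}
as $h\to0$, uniformly over $t$ and the grid.
\end{lem}
\begin{pf}
Start the Euler scheme (if $r=1/2$) or the Milstein scheme (if $r=1$) from a point of $h\mathbb Z^n$ nearest to $x$. For commutative noise, the latter scheme uses only increments. In case (i), the $L^p$-error at a lattice point $x$ is at most $C_p(1+|x|)h^r$ for every $p$ [\cite{KP}]. A union bound over the $O(h^{-n})$ lattice points of a ball, with $p$ large, and the local Lipschitz continuity of the flow give (\ref{sch1}). The same error bound and the $L^p$-Lipschitz dependence on the initial state give (\ref{sch2}).

In case (ii), apply the scheme to the drift $\chi(x/\varrho)f(x)$, where $\varrho:=\sqrt{\ln(1/h)}$ and $\chi$ is a smooth cutoff equal to one on the unit ball. This drift and its first two derivatives are $O(\varrho^2)$, $O(\varrho)$ and $O(1)$, respectively. By Ito's formula and Gronwall's lemma, the $L^p$-error for the truncated SDE, including the rounding, is at most $C_p\re^{C\varrho}h=h^{1-o(1)}$. The image of a fixed ball stays in $B(0,\varrho)$ up to time $\tau$ with probability tending to one, which yields (\ref{sch1}). By (A2) and (\ref{SDE}), $\sup_{t\leq\tau}|X_t|$ has all moments, so $X$ leaves $B(0,\varrho)$ with probability $O(\varrho^{-p})$ for every $p$. The logarithm in (\ref{sch2}) has $L^2$-norm $O(\varrho^2)$, and hence this event contributes $o(1)$.
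\end{pf}

To describe the effect of the unobserved noise, let $\cB$ be the family of fields $[g_0,g_j]$ if $r=1$, and $[g_j,g_k]$ if $r=1/2$, where $1\leq j,k\leq m$. Define the Gramian
$$
\Gamma_L:=\sum_{b\in\cB}\int_0^LJ_t^{-1}b(X_t)(J_t^{-1}b(X_t))^\rT\rd t.
$$
For any smooth field $b$, in Stratonovich form,
\begin{align}
\nonumber
\rd(J_t^{-1}b(X_t))={}&J_t^{-1}[g_0,b](X_t)\rd t\\
\label{brack}
&+\sum_{j=1}^mJ_t^{-1}[g_j,b](X_t)\circ\rd W_t^j.
\end{align}

\begin{lem}
\label{gram}
$\bP(\det\Gamma_L>0)\to1$, as $L\to+\infty$.
\end{lem}
\begin{pf}
On no open set can a smooth field of subspaces $E(x)$, of constant dimension strictly between $0$ and $n$, be invariant under brackets with $g_0,\ldots,g_m$. Otherwise, all $\widetilde g_j$ and their brackets would be tangent to the proper submanifold $\{(x,w):w\in E(x)\}$, contrary to (A3).

Let $O$ be the open set where the density of $\pi$ is positive. Some $b\in\cB$ is nonzero somewhere in $O$. For $r=1/2$, this follows from (A4). If it failed for $r=1$, then $g_0,\ldots,g_m$ would commute in $O$. By (A3), some $g_j$ is nonzero on an open part of $O$, and it would span an invariant line field there.

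Now let $E(x)$ be spanned by the values of $\cB$ and its iterated brackets with $g_0,\ldots,g_m$. The dimension of $E$ attains its maximum over $O$ on an open set $O_1$. The maximum is positive, and therefore equals $n$.

If $X_0=x\in O_1$, then $\det\Gamma_t>0$ for all $t>0$ almost surely, by the classical argument in [\cite{Nu}, Section~2.3]. Namely, by Blumenthal's law, the range of $\Gamma_t$ is a nonrandom subspace up to a positive stopping time. If $z$ is orthogonal to it, then $z^\rT J_t^{-1}b(X_t)=0$ up to that time for all $b\in\cB$. By (\ref{brack}) and uniqueness of the semimartingale decomposition, this extends to the iterated brackets. Hence $z\perp E(x)$, so $z=0$. Finally, by ergodicity, $X$ visits $O_1$ at a rational time almost surely, and the Markov property completes the proof.
\end{pf}

Divide $[0,L]$, with $L$ an integer, into cells of length $h$, with $1/h$ an integer. The increments of $W$ over the cells and the Brownian bridges on them are independent. Let $\mathfrak A\supset\sigma(X_0)$ be a $\sigma$-algebra independent of $(W_t)_{t\leq L}$. For a set $I$ of cells, let $\fG_I$ be generated by $\mathfrak A$, all the increments, and the bridges on the cells outside $I$. We call a random set $\sI$ of cells a \emph{hidden set} if $\{\sI=I\}\in\fG_I$ for every $I$. Then $\fG_\sI$ denotes the $\sigma$-algebra which contains these events and agrees with $\fG_I$ on $\{\sI=I\}$.

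\begin{lem}
\label{window}
For any $\beta>0$, there is an integer $L$ such that, for every $\gamma\in(0,1)$,
$$
\limsup_{h\to0}\ \sup\bP(X_L\in\mathsf C)\leq\beta.
$$
The supremum is over $\mathfrak A$, hidden sets $\sI$ which omit at most $h^{\gamma-1}$ cells, and $\fG_\sI$-measurable regions $\mathsf C$ of volume at most $h^{nr+\gamma}$.
\end{lem}
\begin{pf}
Choose $L$ with $\bP(\det\Gamma_L=0)<\beta/4$. Replace $f$ with a compactly supported smooth drift which agrees with $f$ on so large a ball that $X$ stays in its interior up to time $L$ with probability greater than $1-\beta/4$. In the rest of this proof, $X$, $J$, $\Gamma$ refer to the modified SDE, and $F:=X_L$. The Malliavin derivatives $\cD^kF$, $k\geq1$, have all moments, and $\cD_tF=J_LU_t$ with $U_t:=J_t^{-1}g(X_t)$ [\cite{Nu}]. The derivative $\cD^IF$ with respect to the bridges in $I$ is the projection of $\cD F$ onto the functions which vanish outside these cells and have zero mean on each of them. Put
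$$
\Sigma_I:=h^{-2r}(\langle\cD^IF_i,\cD^IF_j\rangle)_{1\leq i,j\leq n}.
$$

We first find the limit of $\Sigma_\sI$. If $U_\Delta$ is the mean of $U$ on a cell $\Delta$, then, summing over all cells,
\begin{equation}
\label{LLN}
h^{-2r}\sum_\Delta\int_\Delta(U_t-U_\Delta)(U_t-U_\Delta)^\rT\rd t\to c_r\Gamma_L
\end{equation}
in probability, with $c_1=1/12$ and $c_{1/2}=1/6$. For $r=1$, the process $U$ is continuously differentiable by (\ref{brack}), and (\ref{LLN}) is convergence of Riemann sums. For $r=1/2$, the drift of $U$ is negligible. If its diffusion coefficient is piecewise constant, (\ref{LLN}) is the law of large numbers, because the corresponding integral for a scalar Wiener process has mean $h^2/6$. The general case follows by $L^2$-approximation of the coefficient.

The paths of $U$ are H\"older continuous of order $r-\gamma/4$. Hence, any $h^{\gamma-1}$ cells contribute $O(h^{\gamma/2})$ to (\ref{LLN}) almost surely, and $\Sigma_\sI\to c_rJ_L\Gamma_LJ_L^\rT$ in probability, uniformly over $\sI$. We can therefore fix a smooth function $0\leq\chi\leq1$, compactly supported in the positive definite matrices, such that $\bE\chi(\Sigma_\sI)\geq1-3\beta/4$ for all small $h$.

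Next, let $Q$ be the squared Hilbert--Schmidt norm of the second derivative of $F$ with respect to all the bridges. Given $X_0$ and the increments, expand $F$ in the Wiener chaos of the bridges, and let $w_k$ be the mean square of the $k$th term. The error bound for the Euler or Milstein scheme gives $\sum_{k\geq1}w_k\leq Ch^{2r}$. The bounds on the Malliavin derivatives give $\sum_{k\geq1}k^pw_k\leq C_p$. By H\"older's inequality, for all integers $p>2$,
\begin{equation}
\label{Q}
\bE Q=\sum_{k\geq2}k(k-1)w_k\leq C_ph^{2r(1-2/p)}.
\end{equation}

For a fixed $I$, put $Z_i:=h^{-2r}\chi(\Sigma_I)\sum_j(\Sigma_I^{-1})_{ij}\cD^IF_j$. Then
$$
\langle\cD^I\phi(F),Z_i\rangle=\chi(\Sigma_I)\partial_i\phi(F)
$$
for any test function $\phi$. Since $\|\cD^IF\|\leq Ch^r$ when $\Sigma_I$ is in the support of $\chi$, we have $\|Z_i\|\leq Ch^{-r}$ and $\|\cD^IZ_i\|\leq Ch^{-2r}\sqrt Q$. Integrating by parts in the bridges of $I$, and using the $L^2$-bound for the divergence, we obtain
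$$
|\bE(\chi(\Sigma_I)\partial_i\phi(F)\mid\fG_I)|\leq CM_I\|\phi\|_\infty,
$$
where $M_I^2:=h^{-2r}\bE(1+h^{-2r}Q\mid\fG_I)$. Thus, the conditional law of $F$, weighted by $\chi(\Sigma_I)$, has a density of bounded variation. By the Gagliardo--Nirenberg--Sobolev inequality, its $L^{n/(n-1)}$-norm is at most $CM_I$. It therefore gives mass at most $CM_Iv^{1/n}$ to any set of volume $v$. Summing over the events $\{\sI=I\}\in\fG_I$ and using the Cauchy--Schwarz inequality and (\ref{Q}),
\begin{align*}
\bE(\chi(\Sigma_\sI)1_{\{F\in\mathsf C\}})&\leq Ch^{\gamma/n}(1+h^{-2r}\bE Q)^{1/2}\\
&\leq C_ph^{\gamma/n-2r/p}.
\end{align*}
This tends to zero if $p>2rn/\gamma$. Removing the weight and restoring the drift add at most $\beta$.
\end{pf}

\section{Time discretisation profile and restarted Kalman filters}
\label{prof}

From now on, $N\to+\infty$, $\ell:=\ln N$, and the horizon $T=T(N)$ satisfies
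\begin{equation}
\label{regime}
T/\ell\to\Theta\in(0,+\infty],\qquad\lambda_1\ne0\ \ {\rm if}\ \Theta=+\infty.
\end{equation}
The resolution is $\delta:=N^{-q}$, with a fixed $q\geq0$. The \emph{age} of a time $t$ is $\theta:=(T-t)/\ell$. A \emph{profile} is a continuous function $a:[0,+\infty)\to[0,1]$. It prescribes about $N^{a(\theta)}$ observations per unit time at age $\theta$, in the following sense.

A sequence of strategies \emph{obeys} $a$ if, for any $S,\gamma>0$ and all large $N$, it never makes more than $N^{a(\theta)+\gamma}$ evaluations in an interval $[t-1,t]$ with $t$ of age $\theta\leq S$. A sequence of deterministic grids on $[0,T]$ \emph{realises} $a$ if it obeys $a$ and, for any $S,\gamma>0$ and all large $N$, every cell containing a time of age $\theta\leq S$ with $a(\theta)>\gamma$ has length at most $N^{\gamma-a(\theta)}$. Every profile is realised with at most $N$ points: place them backwards from $T$ with density $N^{a(\theta)}/\ell^3$ at the ages $\theta\leq\ell$.

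For finite $\Theta$, define
\begin{align}
\nonumber
e_i(S)&:=\max_{0\leq\theta\leq S}(\lambda_i\theta-ra(\theta)),\\
\label{E0}
E_0&:=\sum_{i=1}^n(q+e_i(\Theta))_+,\\
\label{ES}
E(S)&:=\sum_{i=1}^n\big(q+\max(\lambda_iS,e_i(S))\big)_+,\\
\label{cE}
\cE(a,q)&:=\min\Big(E_0,\ \min_{0\leq S\leq\Theta}E(S)\Big).
\end{align}
These quantities have a filtering interpretation, which is not used in the proofs. For a linear SDE, the Kalman filter of [\cite{V}] propagates its covariance by the dynamics and adds a term of order $(\Delta t)^3$ for each cell. Take the dynamics matrix ${\rm diag}(\lambda_1,\ldots,\lambda_n)$ and the added term $(\Delta t)^{2r+1}I_n$. For a positive profile, the terminal error ellipsoid has semiaxes $N^{e_i(\Theta)+o(1)}$ and meets $N^{E_0+o(1)}$ cubes of side $\delta$. If the filter is restarted at age $S$ with covariance $I_n$, the count becomes $N^{E(S)+o(1)}$. A restart is available to the nonlinear filter because the state is always known to have the law $\pi$. Formula (\ref{cE}) selects the best option.

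If $\lambda_1\ne0$, then (\ref{cE}) equals $\min_{S\geq0}E(S)$ for all large $\Theta$. Indeed, if $\lambda_1>0$, then $E_0$ and $E(S)$ exceed $E(0)=nq$ for large $\Theta$ and $S$. If $\lambda_1<0$, they coincide and are constant for $\Theta,S\geq r/|\lambda_1|$. This common value defines $\cE(a,q)$ for $\Theta=+\infty$. Finally, since $e_i\geq-ra(0)$, the quantity
\begin{equation}
\label{cV}
\cV(a):=\cE(a,q)-nq,\qquad q\geq ra(0),
\end{equation}
does not depend on $q$.

\section{Lower bound for adaptive strategies}
\label{low}

An adaptive strategy can use late values of the noise when choosing early sampling times, so its posterior cannot be analysed forwards in time. We will dominate the posterior by a measure which can be so analysed and does not depend on the strategy.

Given times $t_1<\ldots<t_p=T$ of ages $\theta_j$, let $Y$ start at $X_0$ and follow the flow $\Phi$, except that it receives an additive kick at each $t_j$. The kicks are independent of each other and of $(X_0,W)$, and are uniform on the balls $B(0,\varepsilon_j)$, where
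$$
\varepsilon_j:=N^{-ra(\theta_j)}.
$$
Let $\mu$ be the conditional law of $Y_T$, after the last kick, given $(X_0,W)$.

\begin{lem}
\label{kicks}
For any profile $a$, $q\geq0$ and $\eta,\beta>0$, there are an integer $p$ and times $t_1,\ldots,t_p$, whose ages converge to distinct limits in $[0,\Theta)$, such that
\begin{equation}
\label{mu}
\mu\big(B(X_T,(\sqrt n+2)N^{-q})\big)\leq N^{\eta-\cE(a,q)}
\end{equation}
with probability at least $1-\beta$ for all large $N$.
\end{lem}
\begin{pf}
Fix a small $\omega>0$. Choose $\zeta\in(0,1/n)$ such that $nq\zeta\leq\omega$ and the numbers $s_i:=i(1-\zeta)$ satisfy $|\Lambda(s_i)-\Lambda(i)|\leq\omega$ for $i=0,\ldots,n$.

\emph{Step 1: one block.} We claim that there are $\tau>1$, $\rho\in(0,1)$ and a function $\xi\geq0$ of $X_0$ and $(W_t)_{t\leq\tau}$, with $\bE\xi\leq4\omega\tau$, such that
\begin{equation}
\label{block}
\bE\big(\re^{\tau\Lambda(i)-\xi}d(\Phi_{0,\tau}(X_0+z),X_\tau)^{-s_i}\mid X_0\big)\leq|z|^{-s_i}
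\end{equation}
for all $i$ and $0<|z|\leq\rho$. For $i=0$, this is trivial. For a noninteger $s\in(i-1,i)$ and a nonsingular matrix $A$, let
$$
\varphi^s(A):=\sigma_1(A)\cdots\sigma_{i-1}(A)\sigma_i(A)^{s-i+1}.
$$
Lemma~2.2 of [\cite{F}], written in polar coordinates, states that
\begin{equation}
\label{falc}
\varphi^s(A)\int_{S^{n-1}}|Aw|^{-s}\rd w\leq C(n,s).
\end{equation}
Take $A:=\Phi_{1,\tau}'(X_1)$, so that $J_\tau=AJ_1$. Let $G$ be the event that $|X_0|,|X_1|,\kappa_1\leq R$, that $\varphi^{s_i}(A)\geq\re^{\tau(\Lambda(i)-2\omega)}$ for all $i\geq1$, and that
$$
\tfrac12|J_\tau z|\leq|\Phi_{0,\tau}(X_0+z)-X_\tau|\leq1\quad{\rm for\ all}\ |z|\leq\rho.
$$
By (\ref{lyap}), $\bP(G^c)$ is as small as we wish if $R$ is large, then $\tau$ is large, and then $\rho$ is small.

On $G$, the distance in (\ref{block}) is at least $\frac12\re^{-R}|z||Aw|$, where $w:=J_1z/|J_1z|$. By (A3), for $|X_0|\leq R$, the conditional density of $(X_1,w)$ is bounded on $B(0,R)\times S^{n-1}$ by a constant depending only on $R$. This pair is independent of $\Phi_{1,\tau}$. Integration over $w$ by (\ref{falc}), followed by integration over $X_1$, gives
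$$
\bE(1_Gd(\cdots)^{-s_i}\mid X_0)\leq C_R\re^{-\tau(\Lambda(i)-2\omega)}|z|^{-s_i},
$$
with $C_R$ independent of $\tau$ and $\rho$. On $G^c$, the distance is at least $\re^{-\kappa_\tau}|z|$. With
$$
\xi:=3\omega\tau+1_{G^c}\big(n\kappa_\tau+\tau\max_i|\Lambda(i)|\big),
$$
the left-hand side of (\ref{block}) is thus at most $(C_R\re^{-\omega\tau}+\re^{-3\omega\tau})|z|^{-s_i}$. This proves (\ref{block}) for large $\tau$. The bound on $\bE\xi$ follows from the uniform integrability of $\kappa_\tau/\tau$.

\emph{Step 2: one kick.} Let $Z$ be uniform on $B(0,\varepsilon)$, $\varepsilon\leq1$. Since $s_n<n$, for $i\leq j$ and $z\in\mR^n$,
\begin{align}
\nonumber
\bE\,d(z+Z,0)^{-s_j}&\leq C\max(d(z,0),\varepsilon)^{-s_j}\\
\label{kick}
&\leq C\varepsilon^{-(j-i)}d(z,0)^{-s_i},
\end{align}
with the convention $0^0=1$. Thus, a kick allows the index of the exponent to be raised, at a price of $1/\varepsilon$ per unit.

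\emph{Step 3: iteration.} If $\Theta=+\infty$, replace it with a finite value large enough to leave $\cE(a,q)$ unchanged. Put
$$
t_j:=T-(p-j)\tau\lfloor\Theta\ell/(p\tau)\rfloor,\qquad j=1,\ldots,p,
$$
and divide $[t_1,T]$ by the points $T_k:=t_1+k\tau$, $0\leq k\leq\bar k$. Let $d_k^-$ and $d_k$ be the values of $d(Y,X)$ at $T_k$ before and after the kick, if there is one. Let $\xi_k$, $\kappa^{(k)}$ be the shifts of $\xi$, $\kappa_\tau$ to $[T_k,T_{k+1}]$, and
$$
\Upsilon:=\sum_{k<\bar k}\xi_k+n\max_{k<\bar k}\kappa^{(k)}.
$$
This variable depends only on $(X_0,W)$. By stationarity and integrability, $\bE\Upsilon\leq4\omega\Theta\ell+o(\ell)$.

Let $k_*$ be the least $k\geq0$ such that $d_l\leq\rho$ for all $k\leq l<\bar k$. Fix a value $k$, and let $S$ be the age of $T_k$. For each $i=1,\ldots,n$, choose the option with the largest gain among the following:
\begin{itemize}
\item never activate $i$, with gain $0$;
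\item activate it at a kick $t_j\geq T_k$, with gain $q+\lambda_i\theta_j-ra(\theta_j)$;
\item if $k\geq1$, activate it at $T_k$, before any kick, with gain $q+\lambda_iS$.
\end{itemize}
These choices are deterministic. The total gain $G_k$ is given by (\ref{E0}) if $k=0$ and by (\ref{ES}) if $k\geq1$, with the maximum in $e_i$ restricted to the ages of the kicks. By uniform continuity of $a$ on $[0,\Theta]$, we can fix $p$ so that $G_k\geq\cE(a,q)-\omega$ for all $k$ and all large $N$.

Starting at $T_k$, follow the quantity $d(Y,X)^{-s_i}$, where $i$ is now the current number of active indices. If $k=0$, its initial value is $1$. If $k\geq1$, then $d_{k-1}>\rho$ on $\{k_*=k\}$, whence $d_k^-\geq\rho\re^{-\kappa^{(k-1)}}$ and the initial value is at most $\rho^{-n}\re^{n\kappa^{(k-1)}}$. On this event, every subsequent block starts with $0<d_l\leq\rho$ almost surely. Take conditional expectations successively, backwards from $T$, using (\ref{block}) on the blocks and (\ref{kick}) at the kicks. Since $\Lambda(i)$ is at least the sum of any $i$ of the exponents, this gives
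$$
\bE\big(1_{\{k_*=k\}}\re^{-\Upsilon}d_{\bar k}^{-s_{i_*}}\big)\leq CN^{qi_*-G_k},
$$
where $i_*$ is the final number of active indices. If $Y_T$ lies in the ball $B$ from (\ref{mu}), then $d_{\bar k}^{-s_{i_*}}\geq C^{-1}N^{qi_*-\omega}$. Summing over the $O(\ell)$ values of $k$,
$$
\bE(\re^{-\Upsilon}\mu(B))\leq C\ell N^{2\omega-\cE(a,q)}.
$$
By Markov's inequality, for large $N$, with probability at least $1-\beta$ we have both $\Upsilon\leq10\omega\Theta\ell/\beta$ and $\re^{-\Upsilon}\mu(B)\leq N^{3\omega-\cE(a,q)}$. It remains to take $\omega(3+10\Theta/\beta)\leq\eta$.
\end{pf}

\begin{thm}
\label{thlow}
Assume (A1)--(A4) and (\ref{regime}), and let a sequence of strategies obey a profile $a$. Let $q\geq0$ and $\eta>0$. Suppose an $\fS$-measurable region $\mathsf C$ either consists of at most $N^{\cE(a,q)-\eta}$ lattice cubes of side $N^{-q}$, or has volume at most $N^{\cV(a)-\eta}$. Then $\bP(X_T\in\mathsf C)\to0$.
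\end{thm}
\begin{pf}
It suffices to prove the claim with $3\eta$ in place of $\eta$, where $\eta<1$. In the volume case, take $q:=ra(0)$. Fix $\beta>0$, and take $p$ and $t_j$ from Lemma~\ref{kicks}. Let $L$ be given by Lemma~\ref{window} for $\beta/p$, and choose $R$ with $\pi(|x|>R)\leq\beta/p$. For large $N$, the windows $[t_j-L,t_j]$ are disjoint and lie in $[0,T]$. Divide the $j$th window into cells of length
$$
h_j:=1/\lceil N^{a(\theta_j)+8\gamma}\rceil,\qquad\gamma:=\frac{\eta}{8p(n+1)}.
$$
For large $N$, the strategy makes at most $LN^{a(\theta_j)+4\gamma}\leq h_j^{\gamma-1}$ evaluations in this window, and
\begin{equation}
\label{sizes}
2h_j^{r-\gamma}\leq\varepsilon_j,\qquad h_j^{-nr-\gamma}\,{\rm vol}\,B(0,\varepsilon_j)\leq N^{\eta/p}.
\end{equation}

Let $\sI$ be the set of cells, in all the windows, whose interiors contain no sampling time. Let $\fG_I$ be generated by $X_0$, the seed and all of $W$ except the bridges in $I$. The event $\{\sI=I\}$ occurs if and only if it occurs for the path in which these bridges are replaced with zero, and the two runs of the strategy then coincide. Hence, $\{\sI=I\}\in\fG_I$ and $\fS\subset\fG_\sI$. Taking unions over the other windows, we see that the part of $\sI$ in any one window is a hidden set. For that window, $\mathfrak A$ is generated by $X_0$, the seed and the increments of $W$ outside it, and the initial state $X_{t_j-L}$ has the law $\pi$.

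Given $\fG_\sI$, the bridges in $\sI$ retain their independent laws. The states at the ends of the windows therefore form a Markov chain. Between the windows, it moves by the flow, which is known. Across the $j$th window, it has a kernel $P_j(x,\rd y)$ obtained by integrating out the hidden bridges of that window. Let $\mathsf C_j(x)$ be the set where the upper Lebesgue density of $P_j(x,\cdot)$ exceeds $h_j^{-nr-\gamma}$. By the differentiation theorem for measures, this set has volume at most $h_j^{nr+\gamma}$, and
\begin{equation}
\label{dens}
P_j(x,\rd y)\leq h_j^{-nr-\gamma}\rd y\quad{\rm outside}\ \mathsf C_j(x).
\end{equation}

Let $\Psi_j$ be the map from Lemma~\ref{scheme} for the $j$th window. Denote by $\Omega_1$ the event that, for all $j$, the point $x=X_{t_j-L}$ satisfies
$$
|x|\leq R,\qquad X_{t_j}\in B(\Psi_j(x),\varepsilon_j/2)\setminus\mathsf C_j(x).
$$
Denote by $\Omega_2$ the event that (\ref{mu}) holds and, for all $j$,
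$$
\sup_{|x|\leq R}|\Psi_j(x)-\Phi_{t_j-L,t_j}(x)|\leq\varepsilon_j/2.
$$
By Lemmas~\ref{scheme}, \ref{window} and \ref{kicks}, $\bP(\Omega_1\cap\Omega_2)\geq1-3\beta-o(1)$.

The measure $\nu:=\bP(\{X_T\in\cdot\}\cap\Omega_1\mid\fG_\sI)$ is obtained from the above chain by restricting each $P_j$ as in the definition of $\Omega_1$. On $\Omega_2$, by (\ref{sizes}) and (\ref{dens}), the restricted kernel is at most $N^{\eta/p}$ times the uniform law on $B(\Phi_{t_j-L,t_j}(x),\varepsilon_j)$. Consequently,
\begin{equation}
\label{dom}
\nu\leq N^\eta\mu\quad{\rm on}\ \Omega_2.
\end{equation}

In the first case, let $\mathsf U$ be the union of the cubes of $\nu$-measure at most $N^{2\eta-\cE(a,q)}$. It is $\fG_\sI$-measurable and, by (\ref{mu}) and (\ref{dom}), contains $X_T$ on $\Omega_2$. Hence,
\begin{equation}
\label{final}
\bP(\{X_T\in\mathsf C\}\cap\Omega_1\cap\Omega_2)\leq\bE\nu(\mathsf C\cap\mathsf U)\leq CN^{-\eta}.
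\end{equation}
In the volume case, the last kick has radius $\delta=N^{-q}$. The density of $\mu$ on $[X_T]_\delta$ is therefore at most $C\delta^{-n}$ times the left-hand side of (\ref{mu}). Thus, (\ref{final}) holds with $\mathsf U$ the union of the cubes on which the density of $\nu$ is at most $CN^{2\eta-\cV(a)}$. In both cases, $\limsup\bP(X_T\in\mathsf C)\leq3\beta$, and $\beta$ is arbitrary.
\end{pf}

\section{Asymptotic behaviour of the posterior distribution}
\label{asy}

The matching upper bound is obtained by describing the trajectory at a time-varying resolution. The cost of one block is as follows.

\begin{lem}
\label{code}
For any $\eta,\bar v>0$ and $\gamma\in(0,r)$, there are $\tau\geq1$ and $\delta_*>0$ with the following property. Let $\tau\leq t\leq3\tau$, and let $\mathcal W$ be the increments of $W$ on a grid of mesh $h$ in $[0,t]$. If $h^{r-\gamma}\leq\delta_0\leq\delta_*$ and $\delta_1=\delta_0\re^{-vt}$ with $|v|\leq\bar v$, then
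$$
H([X_t]_{\delta_1}\mid[X_0]_{\delta_0},\mathcal W)\leq t\Big(\sum_{i=1}^n(\lambda_i+v)_++\eta\Big).
$$
\end{lem}
\begin{pf}
Let $(\wh X_0,\wh W)$ be a conditionally independent copy of $(X_0,W)$ given $([X_0]_{\delta_0},\mathcal W)$, and mark the associated objects with hats. The pair $(X_0,\wh X_0)$ is independent of $(W,\wh W)$. Hence, $(X_0,\wh W)$ has the law of $(X_0,W)$, and $y:=\wh\Phi_{0,t}(X_0)$ has the law $\pi$. Write
$$
X_t=\wh X_t+\wh J_t(X_0-\wh X_0)+Z_1+Z_2+Z_3,
$$
where $Z_1:=X_t-\Psi(X_0)$, $Z_2:=\Psi(X_0)-y$, and $Z_3$ is the remainder in the linearisation of $\wh\Phi_{0,t}$ at $\wh X_0$.

For fixed $\tau$, we have $\bE\ln(1+|Z_j|/\delta_0)\to0$ uniformly as $\delta_*\to0$. For $j=1,2$, this is (\ref{sch2}). Also, $Z_3/\delta_0\to0$ in probability. By (\ref{kappa}), whether or not $\sqrt n\delta_0\re^{\wh\kappa_{3\tau}}<1$,
$$
|Z_3|/\delta_0\leq\sqrt n\,\re^{\wh\kappa_{3\tau}}(2+|y|+|\wh X_t|),
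$$
so that the logarithms are uniformly integrable.

It follows that $M:=1+\lfloor|Z_1+Z_2+Z_3|/\delta_1\rfloor$ satisfies $\bE\ln M\leq1$ for small $\delta_*$. Comparison with the distribution proportional to $k^{-2}$ gives $H(M)\leq1+2\bE\ln M\leq3$. Given $M$ and the copy, $X_t$ lies within distance $M\delta_1$ of a known ellipsoid with semiaxes $\sqrt n\delta_0\sigma_i(\wh J_t)$. This neighbourhood meets at most
$$
C_nM^n\prod_{i=1}^n\max(1,\re^{vt}\sigma_i(\wh J_t))
$$
cubes of side $\delta_1$. Additional conditioning on the copy does not change the entropy in question, which is therefore at most
$$
3+n+\ln C_n+\sum_{i=1}^n\bE(\ln\sigma_i(J_t)+vt)_+.
$$
By (\ref{lyap}), it suffices to choose $\tau$ large and then $\delta_*$ small.
\end{pf}

\begin{thm}
\label{thasy}
Assume (A1)--(A4) and (\ref{regime}), and let a sequence of grids realise a profile $a$. Then, for $\delta=N^{-q}$, $q\geq0$, and every $\alpha\in(0,1)$,
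\begin{gather}
\label{asy1}
\lim\frac{H_\delta}{\ln N}=\lim\frac{\ln K_{\delta,\alpha}}{\ln N}=\cE(a,q),\\
\label{asy2}
\lim\frac{\ln V_\alpha}{\ln N}=\cV(a).
\end{gather}
For any sequence of strategies obeying $a$, the corresponding lower limits are at least these values.
\end{thm}
\begin{pf}
Let $\imath\geq0$ be minus the logarithm of the posterior probability of the cube $[X_T]_\delta$, so that $H_\delta=\bE\imath$. At most $N^c$ cubes have posterior probability at least $N^{-c}$. By Theorem~\ref{thlow},
\begin{equation}
\label{ilow}
\bP(\imath\leq(\cE(a,q)-\eta)\ell)\to0,\qquad\eta>0,
\end{equation}
which gives the lower bound for $H_\delta$. Those for $K_{\delta,\alpha}$ and $V_\alpha$ follow directly from that theorem, since a ball of radius $\delta$ meets at most $3^n$ cubes.

We now show that, for grids realising $a$,
\begin{equation}
\label{Hup}
\limsup H_\delta/\ell\leq\cE(a,q).
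\end{equation}
By (A2), $H([X_t]_{N^{-c}})\leq nc\ell+O(1)$ for $c\geq0$. This gives the bound $E(0)=nq$. If $S_0$ is the first zero of $a$, then $e_i(S_0)\geq\lambda_iS_0$. Hence, $E(S_0)\leq E(S)$ for $S\geq S_0$, and $E(S_0)\leq E_0$ if $S_0\leq\Theta<+\infty$. Since $E(\cdot)$ is continuous, it remains to obtain
\begin{itemize}
\item[(a)] the bound $E(S)$, when $0<S<\Theta$ and $a>0$ on $[0,S]$;
\item[(b)] the bound $E_0$, when $S:=\Theta<+\infty$ and $a>0$ on $[0,S]$.
\end{itemize}
Put $M_i:=\max(-q,e_i(S),\lambda_iS)$ in case (a), and $M_i:=\max(-q,e_i(S))$ in case (b). The required bound is $\sum_i(q+M_i)$. For $0<2\gamma\leq r\min_{[0,S]}a$, define the convex Lipschitz function
$$
u(\theta):=\max\big(\gamma,\ \max_i(\lambda_i\theta-M_i)-\gamma\big).
$$
Then $\gamma\leq u\leq ra-\gamma$ on $[0,S]$ and $u(0)\leq q+\gamma$, while $u(S)=\gamma$ in case (a). The function $\lambda_i\theta-u(\theta)$ is concave and at most $M_i+\gamma$, so that
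\begin{equation}
\label{var}
\int_0^S(\lambda_i-u'(\theta))_+\rd\theta\leq M_i+\gamma+u(0).
\end{equation}

Use the resolution $N^{-u(\theta)}$ at age $\theta$. Let $t_0$ be a node of age $S+o(1)$, with $t_0=0$ in case (b). Given $\fS$, the cube containing $X_{t_0}$ has entropy at most $n\gamma\ell+o(\ell)$ in case (a), and zero in case (b).

Apply Lemma~\ref{code} with $\gamma/2$ in place of $\gamma$ and $\bar v>\max_i|\lambda_i|$. The mesh on $[t_0,T]$ tends to zero, so this interval can be cut at nodes into blocks with lengths in $[\tau,3\tau]$. A block at age $\theta$ has mesh $h\leq N^{-a(\theta)+o(1)}$, whence $h^{r-\gamma/2}\leq N^{-u(\theta)}\leq\delta_*$ for large $N$. By stationarity, the lemma applies to every block, with $v$ the mean of $-u'$ over it. The chain rule for entropy, Jensen's inequality and (\ref{var}) give
$$
H_{N^{-u(0)}}/\ell\leq\sum_{i=1}^n(M_i+u(0))+2n\gamma+\eta S+o(1).
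$$
Changing the terminal resolution to $N^{-q}$ adds at most $n(q-u(0)+\gamma)\ell+O(1)$ to the entropy. Letting $\eta,\gamma\to0$ proves (\ref{Hup}).

Since $\imath\geq0$, the relations (\ref{ilow}) and (\ref{Hup}) imply that $\imath/\ell\to\cE(a,q)$ in $L^1$. The cubes with posterior probability at least $N^{-\cE(a,q)-\eta}$ thus contain $X_T$ with probability tending to one. There are at most $N^{\cE(a,q)+\eta}$ of them, and each is covered by $C_n$ balls of radius $\delta$. This proves (\ref{asy1}) and, on taking $q=r$ in (\ref{cV}), also (\ref{asy2}).
\end{pf}

The convergence of $\imath/\ell$ also shows how to attain (\ref{asy1}). Fill the cells of the grid with fresh Brownian bridges and solve the SDE, independently $\lceil N^{\cE(a,q)+\eta}\rceil$ times. With probability tending to one, some member of this ensemble ends in $[X_T]_\delta$.

\section{Kaplan--Yorke law in asymptotically optimal discretisation}
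\label{opt}

Let $H_\delta^*$, $K_{\delta,\alpha}^*$, $V_\alpha^*$ be the infima of the three criteria over all strategies which make at most $N$ evaluations on average. For $0<q\leq r$, put
$$
\cF:=\sum_{i=1}^n(q-r+\lambda_i\Theta)_+.
$$
If $\Theta=+\infty$, both $\cF$ and $\Lambda_+\Theta$ are understood as $+\infty$. If $D<n$, let $\lambda_*:=-\lambda_{\lfloor D\rfloor+1}>0$.

\begin{thm}
\label{thopt}
Assume (A1)--(A4) and (\ref{regime}). For $\delta=N^{-q}$, $0<q\leq r$, and every $\alpha\in(0,1)$,
\begin{gather}
\label{opt1}
\lim\frac{H_\delta^*}{\ln N}=\lim\frac{\ln K_{\delta,\alpha}^*}{\ln N}=\min(\cF,qD),\\
\label{opt2}
\lim\frac{\ln V_\alpha^*}{\ln N}=\min(\Lambda_+\Theta,rD)-nr.
\end{gather}
These exponents are attained by deterministic grids with at most $N$ points. They are not improved by allowing $N$ adaptive evaluations in every unit time interval.

Suppose also that $\lambda_1>0$. If $\cF<qD$, then a profile $a$ attains (\ref{opt1}) if and only if
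\begin{equation}
\label{prof1}
ra(\theta)\geq\max_i\min\big(q+\lambda_i\theta,\ r-\lambda_i(\Theta-\theta)\big)
\end{equation}
for all $\theta\in[0,\Theta]$. If $\cF>qD$ and $D$ is not an integer, then $a$ attains (\ref{opt1}) if and only if
\begin{equation}
\label{prof2}
ra(\theta)\geq q-\lambda_*\theta,\qquad0\leq\theta\leq q/\lambda_*.
\end{equation}
\end{thm}
\begin{pf}
Strategies with at most $N$ evaluations per unit time obey the profile $a\equiv1$. So does a strategy with average cost $N$ when it is stopped after $\lceil N\ell\rceil$ evaluations. Stopping changes its data with probability at most $1/\ell$, so the conclusion of Theorem~\ref{thlow}, and hence the three lower bounds, hold for the original strategy too. The profile $a\equiv1$ is realised with at most $N$ points. By Theorem~\ref{thasy}, the limits are therefore $\cE(1,q)$ and $\cE(1,r)-nr$.

It suffices to compute them for finite $\Theta$. For $a\equiv1$, we have $e_i(S)=(\lambda_i)_+S-r$. Since $q\leq r$, this gives $E_0=\cF$ and
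\begin{equation}
\label{leg}
E(S)=\sum_{i=1}^n(q+\lambda_iS)_+=\max_{0\leq s\leq n}(qs+S\Lambda(s))\geq qD.
\end{equation}
If $D=n$, equality holds at $S_*:=0$. If $D<n$, it holds at $S_*:=q/\lambda_*$, because $\Lambda(D)=0$ and the concave function in (\ref{leg}) then has zero right derivative at $D$. If $S_*>\Theta$, this restart is unavailable, but in that case
$$
\cF\leq\Lambda_+S_*\leq\sum_{i=1}^n(q+\lambda_iS_*)_+=qD.
$$
Thus, $\cE(1,q)=\min(\cF,qD)$, which proves (\ref{opt1}) and (\ref{opt2}).

For a general profile, each summand in (\ref{E0}) and (\ref{ES}) is at least its value for $a\equiv1$. If $\cF<qD$, optimality therefore means that every summand of $E_0$ takes that value, that is,
$$
q+\lambda_i\theta-ra(\theta)\leq(q-r+\lambda_i\Theta)_+
$$
for all $i$ and $\theta\leq\Theta$. This is (\ref{prof1}).

If $\cF>qD$, then $S_*\leq\Theta$, and optimality means that $E(S)=qD$ for some $S\leq\Theta$. For noninteger $D$, the function $\Lambda$ is differentiable at $D$, so equality in (\ref{leg}) forces $S=S_*$. Comparing the summands again, we obtain the conditions
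$$
ra(\theta)\geq\min\big(q+\lambda_i\theta,\ -\lambda_i(S_*-\theta)\big),\qquad\theta\leq S_*,
$$
for all $i$. The first argument is nondecreasing in $\lambda_i$, the second is nonincreasing, and they coincide for $\lambda_i=-\lambda_*$. Hence, the strongest of these conditions is (\ref{prof2}).
\end{pf}

For $q=r$, the two regimes meet at the horizon $T=(rD/\Lambda_+)\ln N$. Suppose $D$ is not an integer and no Lyapunov exponent vanishes. Before this horizon, the sparsest optimal profile (\ref{prof1}) is V-shaped. The grid density decays exponentially from both ends of $[0,T]$, at rates set by the weakest expansion near $t=0$ and by the weakest contraction near $t=T$. After this horizon, the early part of the grid is unnecessary, and (\ref{prof2}) gives the single exponential $\re^{-\lambda_*(T-t)/r}$.

The $1/3$ power law of [\cite{V}], applied formally with $r=1$ and the dynamics matrix ${\rm diag}(\lambda_i)$, gives a density of order $\re^{\frac23\lambda_1(T-t)}$. If $\lambda_1<0$, its profile $(1-\frac23|\lambda_1|\theta)_+$ has $e_i=-1$ for all $i$ and is optimal in the present sense too. If $\lambda_1>0$ and $3/(2\lambda_1)\leq\Theta<+\infty$, its profile has $a(0)=0$. Then $\cV(a)=0$, which is the exponent obtained without observing the noise at all.

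\section{Lorenz-96 illustrative example}
\label{ex}

Consider, with indices taken modulo $n\geq7$ and $c_1c_2\ne0$, the system
$$
\rd X^i=\big((X^{i+1}-X^{i-2})X^{i-1}-\epsilon X^i\big)\rd t+\sqrt\epsilon\,c_i\rd W^i.
$$
It satisfies (A1)(ii) and (A4) with $r=1$. \cite{BBP} proved that it satisfies (A3), that it has a unique invariant law, with all moments finite, and that $\lambda_1/\epsilon\to+\infty$ as $\epsilon\to0+$. We let $X_0$ have this law.

The drift has divergence $-n\epsilon$, whence $\Lambda(n)=-n\epsilon$ and $|\lambda_n|\geq\lambda_1/(n-1)$. For all small $\epsilon>0$, therefore,
$$
D=n-\frac{n\epsilon}{|\lambda_n|}\in(n-1,n),\qquad\lambda_*=|\lambda_n|.
$$
Fix such an $\epsilon$, and let $T/\ln N\to+\infty$. By (\ref{opt1}), an accuracy $N^{-q}$, $0<q\leq1$, requires an ensemble of $N^{qD+o(1)}$ points.

The $N$-point grid with density proportional to $\re^{-c(T-t)}$, $c>0$, realises the profile $(1-c\theta)_+$ and yields
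\begin{equation}
\label{L96}
\lim\frac{\ln V_\alpha}{\ln N}=-\frac{n\epsilon}{\max(c,|\lambda_n|)}.
\end{equation}
For $c\leq|\lambda_n|$, this follows from (\ref{opt2}) and (\ref{prof2}). For $c>|\lambda_n|$, we have $e_i(S)\leq\lambda_iS$ when $S\leq1/c$, and $e_i(S)\geq\lambda_i/c$ when $S\geq1/c$. The best restart is then at $S=1/c$, which gives (\ref{L96}). Thus, an exponential grid is optimal among all adaptive strategies exactly when $c\leq|\lambda_n|$.

In comparison, for $T=N^b$ with $0<b<1$, the uniform $N$-point grid has the constant profile $1-b$. It achieves only the fraction $1-b$ of the optimal volume exponent.

The theorems also apply to the Galerkin truncations of the two-dimensional stochastic Navier--Stokes equations with hypoelliptic forcing and frequency cutoff at least $392$. For these systems, (A3) and the positivity of $\lambda_1$ at small viscosity are proved in [\cite{BP}].

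\section{Conclusion}
\label{conc}

Under (A1)--(A4) and (\ref{regime}), the uncertainty of the nonlinear filter for a strong solution has the same exponents as that of an optimally restarted Kalman filter built from the Lyapunov spectrum. This holds for every continuous profile and cannot be improved by adaptive sampling of the same intensity. Optimising the profile gives the law (\ref{intro}) and two different shapes of optimal grids. The results count point evaluations of the noise rather than arithmetic operations, and they leave factors $N^{o(1)}$ undetermined. These factors, and the case $\lambda_1=0$ at horizons much longer than $\ln N$, remain open.

\end{document}
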